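\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,url}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}

\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\script}[1]{{\mathcal{#1}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Seq}{\mathbb{S}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Capacity Regions of Finite-State Opportunistic Scheduling with Separate Observations and No Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which sets can be the capacity region of a finite opportunistic scheduling system whose controllers have different measurability constraints. The channel state is an uncontrolled Markov chain that is stationary, irreducible, and aperiodic. All transition probabilities and rates are rational. Each controller sees its own function of the state and a common source of randomness, with no communication and no feedback. The capacity regions are exactly the nonempty, compact, convex, down-closed subsets of the nonnegative orthant that are closures of recursively enumerable sets of rational vectors. Every such set arises, by a choice of finite action sets and rates, from one fixed i.i.d. channel and two fixed observation functions, one of which depends on two consecutive states. It follows that there is a system with two binary decisions whose maximum throughput is an uncomputable number. With general finite action sets, no algorithm can distinguish throughput 1 from throughput at most $\epsilon$, for any $\epsilon\in(0,1)$. In contrast, the region can be approximated by an algorithm if the observations are nested or suffer independent erasures. The proof uses a local test for polynomial equations over $\FF_2[t]$.
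\end{abstract}

\section{Introduction}

Let $(Z_k)$ be a finite state Markov chain that describes the channels of a network with $m$ links. There are $n$ controllers. On slot $k$, controller $i$ observes $Y_{i,k}=o_i(Z_k)$ and selects an action $A_{i,k}$ from a finite set. The links are then served at the rates
\begin{equation}\label{eq:rates}
X_k=f(Z_k,A_{1,k},\ldots,A_{n,k})\in\mathbb{R}_+^m
\end{equation}
The actions have no effect on the chain. As in \cite{neely-meas}, what a controller may use is expressed by a measurability constraint:
\begin{equation}\label{eq:constraint}
A_{i,k}\mbox{ is $\sigma(\sigma(Y_{i,1})\cup\cdots\cup\sigma(Y_{i,k})\cup\script{G})$-measurable}\quad\forall i\in\{1,\ldots,n\},\ k\in\{1,2,3,\ldots\}
\end{equation}
where $\script{G}$ is a common source of randomness that is independent of the chain. The \emph{capacity region} $\Lambda$ is the set of all $\lambda\in\mathbb{R}_+^m$ for which some policy satisfies \eqref{eq:constraint} and yields, in each component,
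\begin{equation}\label{eq:capacity}
\liminf_{k\rightarrow\infty}\frac1k\sum_{j=1}^kX_j\geq\lambda\quad\mbox{almost surely}
\end{equation}
If one controller sees the full state, then $\Lambda$ is a polytope that is described by a linear program. The same holds for any number of controllers if $(Z_k)$ is independent and identically distributed (i.i.d.) \cite{neely-corr}. Which sets can occur in general?

Call the system \emph{finite} if the chain is stationary, irreducible, and aperiodic, and if its transition probabilities and the values of $f$ are rational. Call a set \emph{enumerable} if it is the closure of a set of rational vectors that can be listed by an algorithm. Call $\Lambda$ \emph{down-closed} if $0\leq\lambda\leq x$ and $x\in\Lambda$ imply $\lambda\in\Lambda$. The main result answers the question for finite systems.

\begin{thm}\label{thm:main}
There is an i.i.d. sequence $(S_k)$, uniformly distributed on a finite set, and there are two observation processes
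\begin{equation}\label{eq:fixed}
Y_{1,k}=o_1(S_{k-1},S_k),\qquad Y_{2,k}=o_2(S_k)
\end{equation}
such that the following are equivalent for every positive integer $m$ and every $\Lambda\subseteq\mathbb{R}_+^m$.

a) $\Lambda$ is the capacity region of a finite system with any number of controllers.

b) $\Lambda$ is nonempty, compact, convex, down-closed, and enumerable.

c) $\Lambda$ is the capacity region of a system with two controllers, the observations \eqref{eq:fixed}, some finite action sets, and some nonnegative rational rates of the form $X_k=f(S_k,A_{1,k},A_{2,k})$.
\end{thm}

The system in (c) is finite with $Z_k=(S_{k-1},S_k)$. The substance of the theorem is that (b) implies (c). Thus one slot of memory in one observation function replaces polytopes by every set that the elementary necessary conditions allow. The set is obtained exactly, without approximation or rescaling.

\subsection{Applications to stochastic control}

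A network capacity theorem is normally used to decide whether a given traffic load can be supported. The following consequences show that no algorithm can do this for all finite systems.
\begin{itemize}
\item For $m=1$, the possible maximum throughputs are exactly the nonnegative lower semicomputable numbers. One particular system, in which two controllers each choose one bit per slot, has an uncomputable throughput (Corollaries \ref{cor:scalar} and \ref{cor:binary}).
\item For that system, the number of past observations needed to come within $\epsilon$ of optimality is not bounded by any computable function of $1/\epsilon$.
\item For each $\epsilon\in(0,1)$ there is a fixed channel with two controllers for which no algorithm, given the action sets and a rate table with entries in $\{0,1\}$, distinguishes throughput 1 from throughput at most $\epsilon$ (Proposition \ref{prop:gap}).
\item The region can be approximated by an algorithm if the observations are nested, or if they are independently erased with a positive rational probability (Proposition \ref{prop:computable}). Hence Theorem \ref{thm:main} needs two incomparable measurability constraints, and it does not survive erasures.
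\end{itemize}
All results concern the constraint \eqref{eq:constraint}. The controllers are not told the initial state, and they do not see acknowledgements, queue lengths, or each other's actions. The fixed channel alphabet is very large, and the rate tables are designed for the proof rather than taken from a physical model.

\subsection{Related work}

Capacity regions for time-varying networks with a fully informed scheduler are developed by Tassiulas and Ephremides \cite{tass} and Neely \cite{sno}. The work \cite{neely-meas} represents all decisions that satisfy measurability constraints and gives a capacity theorem for one controller on a general state space. The closest scheduling result is \cite{neely-corr}, which treats separate observations of an i.i.d. state and shows that it suffices to mix finitely many memoryless strategies. Markov channels with delayed state information are treated in \cite{ying}\cite{reddy}. One-step team problems with finite observation sets are NP-hard \cite{tsitsiklis}, although they can be solved by exhaustive search.

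Undecidability is known for partially observed Markov decision problems \cite{madani}, for interactive proofs with finite state verifiers \cite{feige-shamir}, and for the Shannon capacity of finite state channels \cite{elkouss}. In those problems the inputs of the users drive an automaton. Here the actions affect neither a future state nor any observation. The recent paper \cite{gaussian} reports that every lower semicomputable number in the relevant range is a Shannon capacity, and credits Douglas and Mghirbi for finite state channels and Gray and Etz for sum capacities. Those results concern block coding, which is absent from \eqref{eq:rates}-\eqref{eq:capacity}. Undecidable decentralized decision problems also occur in the logical setting of discrete event systems \cite{tripakis}\cite{yin}. A throughput result must, in addition, withstand policies that make errors on a fraction of the slots.

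The form of Theorem \ref{thm:main} is modeled on the characterization of entropies of multidimensional shifts of finite type by Hochman and Meyerovitch \cite{hochman}. Proposition \ref{prop:gap} resembles the uncomputability theorem for games with entanglement \cite{mipstar}, with a classical observation history as the unbounded resource. For two parties with jointly i.i.d. observations, the related problem of approximate non-interactive simulation is decidable \cite{gks}\cite{dmn}.

Several tools are borrowed. Testing of linear and quadratic functions is from \cite{blr}\cite{akklr}. Checking products with a bilinear form is from \cite{almss}, and converting a test to a two-player game is from \cite{frs}. Denef \cite{denef} shows that polynomial equations over $\FF_2[t]$ are undecidable, and we use a stronger theorem of Demeyer \cite{demeyer}. The idea that an observer of an ergodic chain can remain permanently unsure of a phase goes back to Kaijser \cite{kaijser}. The new steps are a test for multiplication in $\FF_2[t]$ that uses only a delay of one slot, its implementation by one fixed pair of observations, and an argument that turns the test into an exact capacity region.

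\section{Preliminaries}

\subsection{Terminology}

Let $\mathbb{N}=\{1,2,3,\ldots\}$. Vector inequalities are taken componentwise, $x$ \emph{dominates} $\lambda$ if $\lambda\leq x$, and $\one$ is the vector of all ones. A set of finite objects is \emph{recursively enumerable} if an algorithm can list its members. A real number is \emph{lower semicomputable} if it is the supremum of a recursively enumerable set of rationals.

Let $\FF=\FF_2$ be the field with two elements. Let $\Seq$ be the vector space of sequences $x=(x_0,x_1,x_2,\ldots)$ over $\FF$. In the application, $x_i$ is a bit from $i$ slots ago. A random sequence is \emph{uniform} if its entries are i.i.d. and uniform. A function of several sequences has a \emph{finite window} if, for some $L$, it depends only on the first $L$ entries of each. Define
$$(Tx)_i=x_{i+1},\qquad (u\odot x)_i=u_ix_i$$
For polynomials $w=\sum_ic_it^i\in\FF[t]$ and $W=\sum_{i,j}c_{ij}s^it^j\in\FF[s,t]$ define
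$$\langle w,x\rangle=\sum_ic_ix_i,\qquad\langle W;x,y\rangle=\sum_{i,j}c_{ij}x_iy_j,\qquad w\odot u=\sum_ic_iu_it^i$$
Every linear or bilinear form on $\Seq$ with a finite window has a unique such representation. Observe that
\begin{equation}\label{eq:shift}
\langle w,Tx\rangle=\langle tw,x\rangle,\quad\langle w,u\odot x\rangle=\langle w\odot u,x\rangle,\quad
\langle W;Tx,y\rangle+\langle W;x,Ty\rangle=\langle(s+t)W;x,y\rangle
\end{equation}

For a function $F$ between vector spaces over $\FF$, define $\Delta_hF(z)=F(z+h)+F(z)$. Call $F$ \emph{quadratic} if all third differences $\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}F$ are identically zero. Since $\Delta_{h+h'}=\Delta_h+\Delta_{h'}+\Delta_h\Delta_{h'}$, the second difference $\Delta_{h_1}\Delta_{h_2}F(z)$ of a quadratic function does not depend on $z$ and is bilinear in $(h_1,h_2)$. Likewise, if all second differences are zero then $\Delta_hF(z)$ does not depend on $z$ and is linear in $h$.

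\subsection{Standard results}

An \emph{elementary system} is a finite list of equations in unknowns $w_1,\ldots,w_N\in\FF[t]$, with $N\geq3$, where each equation has one of the forms
\begin{equation}\label{eq:elementary}
w_l=1,\qquad w_l=tw_i,\qquad w_l=w_i+w_j,\qquad w_l=w_iw_j
\end{equation}

\begin{lem}\label{lem:demeyer}
If $D\subseteq\FF[t]^3$ is recursively enumerable, there is an elementary system such that $D$ is the set of triples $(w_1,w_2,w_3)$ that extend to a solution. [Demeyer \cite{demeyer} proves, for every finite field $\FF_q$, that each recursively enumerable relation on $\FF_q[t]$ is a projection of the solution set of a polynomial equation with coefficients in $\FF_q[t]$. The form \eqref{eq:elementary} follows by naming intermediate results and writing $w_l=0$ as $w_l=w_l+w_l$.]
\end{lem}

The next lemma is the majority argument of \cite{blr}\cite{akklr}. A proof is included because it is essential that the constant does not depend on the dimension of the domain or of the range.

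\begin{lem}\label{lem:quadratic}
Let $F:U\rightarrow U'$ be a function between finite vector spaces over $\FF$. Let $\delta=P[\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}F(z)\neq0]$, where $z,h_1,h_2,h_3$ are independent and uniform. Then there is a quadratic function $F'$ with $P[F(z)\neq F'(z)]\leq119\delta$.
\end{lem}

\begin{IEEEproof}
Assume $119\delta<1$, as otherwise we can take $F'=0$. A \emph{cube} is an affine map from $\FF^3$ to $U$. It is \emph{bad} if the sum of $F$ over its eight values is nonzero. A uniformly random cube is bad with probability $\delta$. For a linear map $A:\FF^3\rightarrow U$ define $F_A(z)=\sum_{i\in\FF^3\setminus\{0\}}F(z+Ai)$.

Fix $z$ and let $A,A'$ be independent and uniform. In the $8\times8$ array of points $z+Ai+A'j$, each row with $i\neq0$ and each column with $j\neq0$ is a uniformly random cube. If none of these 14 cubes is bad, then $F_A(z)$ and $F_{A'}(z)$ both equal $\sum_{i\neq0,j\neq0}F(z+Ai+A'j)$. Hence there is a value $F'(z)$ with $P[F_A(z)=F'(z)]\geq1-14\delta$. For uniform $z$ we have $P[F(z)\neq F_A(z)]=\delta$, and so $P[F(z)\neq F'(z)]\leq15\delta$.

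Now fix a cube $c$. Let $j\mapsto A_j$ be a uniformly random affine map from $\FF^3$ to the space of linear maps $\FF^3\rightarrow U$. Each $A_j$ is uniform, and for each $i\neq0$ the map $j\mapsto c(j)+A_ji$ is a uniformly random cube. With probability at least $1-(8\cdot14+7)\delta>0$, we have $F'(c(j))=F_{A_j}(c(j))$ for all $j$ and none of these seven cubes is bad. Summing over $j$ gives $\sum_jF'(c(j))=0$. Thus $F'$ is quadratic.
\end{IEEEproof}

In a \emph{projection game}, a referee draws two questions and a constraint from a finite distribution. Two players each answer one question. Under every constraint, each answer of the first player is compatible with at most one answer of the second. The value is the largest probability of compatible answers. In the $\ell$-fold repetition, each player receives its questions from $\ell$ independent draws, and all $\ell$ constraints must hold. The next lemma is used only in Proposition \ref{prop:gap}.

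\begin{lem}\label{lem:repetition}
If a projection game has value at most $1-\theta$, then its $\ell$-fold repetition has value at most $(1-\theta^2/16)^\ell$. [This is the theorem of Rao \cite{rao} in the form of Corollary 1.2 of Dinur and Steurer \cite{dinur}. Section 2.1 of \cite{dinur} allows different constraints for the same pair of questions.]
\end{lem}

\section{Representation of enumerable families by a local test}\label{section:test}

Throughout this section, fix a finite vector space $\script{K}$ over $\FF$, whose elements are called \emph{labels}. For each label $r$ fix an elementary system $\script{E}_r$. All systems use the unknowns $w_1,\ldots,w_N$. Number the product equations that occur in these systems by $e\in\{1,\ldots,M\}$, and define $\Sigma=\script{K}\times\FF^N\times\FF^M$.

A \emph{certificate} is a function $\Pi:\Seq\times\Seq^2\rightarrow\Sigma$ with a finite window. Write its arguments as $(u,z)$ and its components as
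$$\Pi=(\kappa,p,q),\qquad p=(p_1,\ldots,p_N),\qquad q=(q_1,\ldots,q_M)$$
Differences $\Delta_h$ always act on $z$. Given $(u,z)$, define for $x,y\in\Seq$
$$\hat p_i(x)=\Delta_{(x,0)}p_i(u,z),\qquad\hat q_e(x,y)=\Delta_{(x,0)}\Delta_{(0,y)}q_e(u,z)$$

\begin{defn}
Fix $(u,z)$ and $v=(v^1,\ldots,v^6)\in\Seq^6$. Put $h_1=(v^1,v^2)$, $h_2=(v^3,v^4)$, $h_3=(v^5,v^6)$. A certificate \emph{passes the test} at $(u,z,v)$ if all of the following hold.

(T1) $\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}\Pi(u,z)=0$, $\ \Delta_{h_1}\Delta_{h_2}(\kappa,p)(u,z)=0$, and $\Delta_{h_1}\kappa(u,z)=0$.

(T2) Each equation of the system $\script{E}_{\kappa(u,z)}$ satisfies its corresponding condition:
\begin{align*}
w_l=1:&\quad\hat p_l(v^1)=v^1_0\\
w_l=tw_i:&\quad\hat p_l(v^1)=\hat p_i(Tv^1)\\
w_l=w_i+w_j:&\quad\hat p_l(v^1)=\hat p_i(v^1)+\hat p_j(v^1)\\
w_l=w_iw_j\mbox{ (number $e$)}:&\quad\hat p_i(v^1)\hat p_j(v^2)+\hat p_l(v^1)v^2_0=\hat q_e(Tv^1,v^2)+\hat q_e(v^1,Tv^2)
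\end{align*}

(T3) $\hat p_3(v^1)=\hat p_2(u\odot v^1)$.

(T4) $\Delta_{(v^1,0)}p_1(u,z)=\Delta_{(v^1,0)}p_1(u+v^2,z)$.

Define $\delta(\Pi)$ as the probability that $\Pi$ fails the test when $u,z,v$ are independent and uniform.
\end{defn}

Conditions (T1)-(T3) evaluate $\Pi$ at 16 points $(u,z+h)$. The offsets $h$ are the eight subset sums of $h_1,h_2,h_3$, together with
\begin{equation}\label{eq:offsets}
(v^1,0),\ (v^2,0),\ (Tv^1,0),\ (u\odot v^1,0),\ (0,v^2),\ (0,Tv^2),\ (Tv^1,v^2),\ (v^1,Tv^2)
\end{equation}
Condition (T4) uses two more points, $(u+v^2,z)$ and $(u+v^2,z+(v^1,0))$. These 18 points do not depend on the systems $\script{E}_r$. The outcome of the test is determined by the 18 values of $\Pi$ and the bits $v_0^1,v_0^2$.

Say that a label $r$ is \emph{allowed at} $(w,u)\in\FF[t]\times\Seq$ if $\script{E}_r$ has a solution with $w_1=w$ and $w_3=w_2\odot u$. Define $C_0=20000$.

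\begin{prop}\label{prop:test}
The test has the following properties.

a) Suppose $\varphi:\Seq\rightarrow\script{K}$ and $w_1(u),\ldots,w_N(u)\in\FF[t]$ are functions of $u$ with finite windows, and $w_1(u)$ does not depend on $u$. Suppose that for every $u$ the polynomials $w_i(u)$ solve $\script{E}_{\varphi(u)}$ and satisfy $w_3(u)=w_2(u)\odot u$. Then some certificate with $\kappa(u,z)=\varphi(u)$ passes the test at every $(u,z,v)$.

b) If a certificate has $\delta(\Pi)<1/C_0$, then there is one polynomial $w\in\FF[t]$ such that
$$P[\kappa(u,z)\mbox{ is not allowed at }(w,u)]\leq C_0\delta(\Pi)$$
\end{prop}

\begin{IEEEproof} (Part (a) of Proposition \ref{prop:test})
A polynomial in $\FF[s,t]$ vanishes under the substitution $s=t$ if and only if it is divisible by $s+t$. Therefore $w_l=w_iw_j$ holds if and only if there is a $W_e\in\FF[s,t]$ with
\begin{equation}\label{eq:product}
w_i(s)w_j(t)+w_l(s)=(s+t)W_e(s,t)
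\end{equation}
Define $W_e(u)$ by \eqref{eq:product} for the product equations in $\script{E}_{\varphi(u)}$, and put $W_e(u)=0$ for all others. For $z=(x,y)$ define
$$\kappa(u,z)=\varphi(u),\qquad p_i(u,z)=\langle w_i(u),x\rangle,\qquad q_e(u,z)=\langle W_e(u);x,y\rangle$$
This function has a finite window and satisfies (T1). At every base point $(u,z)$ we have $\hat p_i=\langle w_i(u),\cdot\rangle$ and $\hat q_e=\langle W_e(u);\cdot,\cdot\rangle$. Thus (T2) and (T3) follow from \eqref{eq:shift} and \eqref{eq:product}. Condition (T4) holds because $w_1(u)$ does not depend on $u$.
\end{IEEEproof}

\begin{IEEEproof} (Part (b) of Proposition \ref{prop:test})
Write $\delta=\delta(\Pi)$ and let $L$ be a window length for $\Pi$. Let $\delta_u$ be the conditional probability of failure given $u$, which depends only on the first $L$ entries of $u$. For each choice of these entries, apply Lemma \ref{lem:quadratic} to $z\mapsto\Pi(u,z)$ on $\FF^{2L}$. This gives a certificate $\Pi'=(\kappa',p',q')$ that is quadratic in $z$ and satisfies
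\begin{equation}\label{eq:close}
P[\Pi(u,z)\neq\Pi'(u,z)\mid u]\leq119\delta_u
\end{equation}
Given $u$, each of the 16 points $z+h$ is uniform, because $z$ is independent of $v$. Hence $\Pi'$ fails (T1)-(T3) with conditional probability at most $(1+16\cdot119)\delta_u=1905\delta_u$. Call $u$ \emph{good} if $\delta_u\leq1/8000$. For good $u$ this conditional probability is less than $1/4$. By the Markov inequality, $P[u\mbox{ is not good}]\leq8000\delta$.

Fix a good $u$. A nonzero linear or bilinear form, evaluated at independent uniform arguments, is nonzero with probability at least $1/4$. So any condition in (T1)-(T3) that asks such a form to vanish must hold identically for $\Pi'$. Apply this three times:
\begin{enumerate}
\item The second difference of $(\kappa',p')$ is bilinear in $(h_1,h_2)$, so it is identically zero. Thus the first differences of $\kappa'$ and $p'$ are linear and do not depend on $z$.
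\item The first difference of $\kappa'$ is therefore identically zero, so $\kappa'(u,z)=r(u)$ for some label $r(u)$ and all $z$.
\item The functions $\hat p_i$ and $\hat q_e$ that belong to $\Pi'$ now have the forms $\langle w_i(u),\cdot\rangle$ and $\langle W_e(u);\cdot,\cdot\rangle$, for polynomials that do not depend on $z$. Each condition in (T2) and (T3) asks a linear form in $v^1$, or a bilinear form in $(v^1,v^2)$, to vanish. So these conditions hold identically.
\end{enumerate}
By \eqref{eq:shift} and \eqref{eq:product}, the polynomials $w_i(u)$ solve $\script{E}_{r(u)}$ and satisfy $w_3(u)=w_2(u)\odot u$. That is, $r(u)$ is allowed at $(w_1(u),u)$.

It remains to remove the dependence of $w_1(u)$ on $u$. Put $u'=u+v^2$. Then $u,u',z,v^1$ are independent and uniform. Each of the four points in (T4) is uniform, so by \eqref{eq:close} the certificate $\Pi'$ fails (T4) with probability at most $(1+4\cdot119)\delta=477\delta$. If $u,u'$ are good and $w_1(u)\neq w_1(u')$, it fails (T4) with conditional probability $1/2$. Therefore
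$$P[u,u'\mbox{ are good and }w_1(u)=w_1(u')]\geq1-16000\delta-954\delta>0$$
Fix a value of $u'$ for which the conditional probability is at least this large. It is necessarily good. Put $w=w_1(u')$. Except with probability $16954\delta$, the label $\kappa'(u,z)$ is allowed at $(w,u)$. Finally, $P[\kappa\neq\kappa']\leq119\delta$ and $16954+119\leq C_0$.
\end{IEEEproof}

The next corollary shows that the test can confine the label to any enumerable family of functions, with an error constant that does not depend on the family.

\begin{cor}\label{cor:family}
Suppose an algorithm lists functions $\varphi_j:\Seq\rightarrow\script{K}$ for $j\in\mathbb{N}$, each given by a window length $L_j$ and a table of values. Then the systems $\script{E}_r$ can be chosen so that:

a) For each $j$, some certificate with $\kappa(u,z)=\varphi_j(u)$ passes the test at every $(u,z,v)$.

b) For every certificate $\Pi$ there is a $j$ with $P[\kappa(u,z)\neq\varphi_j(u)]\leq C_0\delta(\Pi)$.
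\end{cor}

\begin{IEEEproof}
Define $b_j=1+t+\cdots+t^{L_j-1}$. For each label $r$, the set
$$D_r=\{(t^j,\,b_j,\,b_j\odot u):j\in\mathbb{N},\ u\in\Seq,\ \varphi_j(u)=r\}$$
is recursively enumerable. Let $\script{E}_r$ be given by Lemma \ref{lem:demeyer}, with unused unknowns added so that $N$ is the same for all $r$. The polynomial $b_j\odot u$ records the first $L_j$ entries of $u$. Hence $r$ is allowed at $(w,u)$ if and only if $w=t^j$ and $r=\varphi_j(u)$ for some $j$.

For (a), choose a solution that extends $(t^j,b_j,b_j\odot u)$ for each of the $2^{L_j}$ windows of $u$, and apply Proposition \ref{prop:test}a. Part (b) is trivial if $C_0\delta(\Pi)\geq1$. Otherwise, take $w$ from Proposition \ref{prop:test}b. Some label is allowed at $(w,u)$ for some $u$, so $w=t^j$ for some $j$, and the bound follows.
\end{IEEEproof}

\section{Stochastic control}

Consider a finite system with action sets $\script{A}_1,\ldots,\script{A}_n$. For the analysis, extend the stationary chain to all integer times. A \emph{window rule} of length $L$ specifies each action $A_{i,0}$ as a deterministic function of $Y_{i,0},Y_{i,-1},\ldots,Y_{i,-L+1}$. Let $\Gamma_L$ be the set of vectors $\expect{X_0}$ of such rules. It is a finite set of rational vectors that can be computed from $L$ and the system. Define $\Gamma=\cup_L\Gamma_L$.

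\begin{lem}\label{lem:window}
The capacity region $\Lambda$ of a finite system is the set of vectors in $\mathbb{R}_+^m$ that are dominated by a point of the closed convex hull of $\Gamma$.
\end{lem}

\begin{IEEEproof}
Consider any policy that satisfies \eqref{eq:constraint}. By Proposition 2 of \cite{neely-meas} and the Doob-Dynkin lemma, there is one $\script{G}$-measurable random variable $R$ such that each $A_{i,k}$ is a measurable function of $(Y_{i,1},\ldots,Y_{i,k},R)$. Since $R$ is independent of the chain, $\expect{X_k}$ is in the convex hull of $\Gamma_k$. So all averages $\frac1k\sum_{j\leq k}\expect{X_j}$ lie in the closed convex hull of $\Gamma$, which is compact. If \eqref{eq:capacity} holds, Fatou's lemma shows that every limit point of these averages dominates $\lambda$.

Conversely, let $x$ be in the closed convex hull. Choose rational convex combinations $x_j$ of points of $\Gamma$ with $x_j\rightarrow x$. Each $x_j$ is the average over a finite list of window rules. Begin with constant actions, and then cycle through list 1, list 2, and so on. Move to list $j$ only at the end of a cycle, and only after $\sqrt{k}$ exceeds the length of that list and all of its window lengths. Then $\frac1k\sum_{j\leq k}\expect{X_j}\rightarrow x$. Also, $X_k$ depends only on the states between times $k-\sqrt{k}$ and $k$. The chain mixes geometrically, so each component of $\frac1k\sum_{j\leq k}X_j$ has variance $O(k^{-1/2})$. The Chebyshev inequality and the Borel-Cantelli lemma give almost sure convergence to $x$ along the fourth powers. Boundedness of the rates gives convergence along all $k$.
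\end{IEEEproof}

\subsection{A fixed pair of observations}\label{section:channel}

Let $\GG$ be the finite group of all functions from $\FF^6\times\FF^6$ to the permutations of $\FF^3$, under pointwise composition. Let $S_k=(B_k,V_k,G_k)$ be i.i.d. and uniform on $\FF^3\times\FF^6\times\GG$. The observations in Theorem \ref{thm:main} are
\begin{equation}\label{eq:observations}
Y_{1,k}=\left(V_k,\ G_k(V_k,V_{k-1})^{-1}B_k,\ G_k^{-1}G_{k-1}\right),\qquad Y_{2,k}=B_k
\end{equation}
Thus controller 1 sees a scrambled version of $B_k$. It sees how the scrambler changes from slot to slot, but it never sees the scrambler.

Write the histories backwards from time 0:
$$\beta=(B_0,B_{-1},\ldots)\in\Seq^3,\qquad v=(V_0,V_{-1},\ldots)\in\Seq^6,\qquad H_i=G_0^{-1}G_{-i}\quad(i\geq0)$$
Given $v$, the group $\GG$ acts on $\Seq^3$ by $(g\cdot\xi)_i=g(v_i,v_{i+1})\xi_i$. Define $\xi=G_0^{-1}\cdot\beta$ and $H=(H_i)_{i\geq0}$.

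\begin{lem}\label{lem:hidden}
The random elements $\xi,v,H,G_0$ are independent, and $\xi,v,G_0$ are uniform. The history $(Y_{1,k})_{k\leq0}$ is a function of $(\xi,v,H)$. The first $L$ entries of $\xi$ and the first $L+1$ entries of $v$ are functions of $Y_{1,0},\ldots,Y_{1,-L}$.
\end{lem}

\begin{IEEEproof}
Given $G_0$, the variables $H_1,H_2,\ldots$ are i.i.d. and uniform, so $v,H,G_0$ are independent. Given all three, $\xi$ is obtained by applying a permutation to each entry of the independent uniform sequence $\beta$, so $\xi$ is conditionally uniform. The remaining claims follow from $H_0$ being the identity and
$$Y_{1,-i}=\left(v_i,\ H_i(v_i,v_{i+1})^{-1}\xi_i,\ H_i^{-1}H_{i+1}\right)$$
\end{IEEEproof}

From the viewpoint of controller 1, the history of controller 2 is therefore $g\cdot\xi$ for a uniformly random $g\in\GG$. The same unknown $g$ applies to the whole history.

Write $\xi=(u,z)$. Each of the 18 points of the test at $(u,z,v)$ equals $g\cdot\xi$ for a fixed element $g\in\GG$. Indeed, entry $i$ of such a point is obtained from $\xi_i=(u_i,x_i,y_i)$ in one of two ways. Either a function of $(v_i,v_{i+1})$ is added, or, for the offset $(u\odot v^1,0)$ in \eqref{eq:offsets}, the permutation $(u_i,x_i,y_i)\mapsto(u_i,x_i+u_iv_i^1,y_i)$ is applied.

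Now fix systems $\script{E}_r$ as in Section \ref{section:test}. A \emph{table} is a function $\tau:\GG\rightarrow\Sigma$. Call it \emph{valid at} $V\in\FF^6$ if its entries at these 18 group elements satisfy (T1)-(T4) when $v_0=V$. The \emph{true table} of a certificate $\Pi$ is $\tau_\Pi(g)=\Pi(g\cdot\xi)$. It is valid at $V_0$ exactly when $\Pi$ passes the test at $(\xi,v)$.

Let $\script{A}_1$ be the set of tables and let $\script{A}_2=\Sigma$. Say that slot $k$ \emph{succeeds} if
\begin{equation}\label{eq:success}
A_{1,k}\mbox{ is valid at }V_k\quad\mbox{and}\quad A_{1,k}(G_k)=A_{2,k}
\end{equation}
This event is determined by $(S_k,A_{1,k},A_{2,k})$. Under any window rule we have $A_{2,0}=\Pi(\beta)$ for some certificate $\Pi$.

\begin{lem}\label{lem:game}
a) For each certificate $\Pi$, the actions $A_{1,0}=\tau_\Pi$ and $A_{2,0}=\Pi(\beta)$ form a window rule. Under this rule, slot 0 succeeds exactly when $\Pi$ passes the test at $(\xi,v)$.

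b) If a window rule has $A_{2,0}=\Pi(\beta)$ and slot 0 fails with probability $\delta$, then $\delta(\Pi)\leq|\GG|\delta$.
\end{lem}

\begin{IEEEproof}
Part (a) follows from the last claim of Lemma \ref{lem:hidden} and $\tau_\Pi(G_0)=\Pi(\beta)$. For (b), condition on $(\xi,v,H)$. This fixes $A_{1,0}$ and $\tau_\Pi$, while $G_0$ remains uniform. Suppose $\tau_\Pi$ is not valid at $V_0$, an event of probability $\delta(\Pi)$. Then either $A_{1,0}$ is not valid, or it differs from $\tau_\Pi$ at some $g$. In both cases the slot fails with conditional probability at least $1/|\GG|$.
\end{IEEEproof}

\subsection{Opportunistic scheduling}

In the following proof, the label names a rate vector that is delivered when the slot succeeds. Only vectors within a small distance $\eta$ of $\Lambda$ can be named. A rule that fails with probability $\delta$ can gain $O(\eta\delta)$ from false labels, but it wastes a fraction $\delta$ of the slots. For small $\eta$ the waste outweighs the gain.

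\begin{IEEEproof} (Theorem \ref{thm:main})
Clearly (c) implies (a). Suppose (a) holds. By Lemma \ref{lem:window}, $\Lambda$ is nonempty, compact, convex, and down-closed. An algorithm can list the nonnegative rational vectors that are dominated by rational convex combinations of points of $\Gamma$. These are dense in $\Lambda$, which proves (b).

Now suppose (b) holds. Assign rate zero to each component that vanishes on all of $\Lambda$, and delete those components. If none remain we are done. Otherwise, convexity gives a point of $\Lambda$ with all components positive. Define $C=1+C_0|\GG|$ and choose a rational $\eta>0$ with
\begin{equation}\label{eq:eta}
2C\eta\one\in\Lambda
\end{equation}
Define the finite set $\script{P}=\Lambda\cap\eta\mathbb{Z}^m$. Choose a label space $\script{K}$ and a surjection
$$\rho:\script{K}\rightarrow\script{P}+\eta\{0,1\}^m$$

Take a recursively enumerable set of rational vectors with closure $\Lambda$. An algorithm can list, with repetitions allowed, all nonnegative vectors $x_1,x_2,\ldots$ that are dominated by a member of this set and for which $x_j/\eta$ has dyadic rational components. These vectors lie in $\Lambda$ and are dense in it. Let $y_j\in\script{P}$ be obtained by rounding each component of $x_j$ down to a multiple of $\eta$. Choose $L_j\in\mathbb{N}$ so that $2^{L_j}x_j/\eta$ has integer components. Define $\psi_j:\Seq\rightarrow y_j+\eta\{0,1\}^m$ by adding $\eta$ to component $l$ of $y_j$ exactly when
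$$\sum_{i=0}^{L_j-1}u_i2^{-i-1}<(x_j-y_j)_l/\eta$$
where the bits $u_i$ are read as real numbers. For uniform $u$,
\begin{equation}\label{eq:psi}
\expect{\psi_j(u)}=x_j,\qquad-\eta\one\leq\psi_j(u)-x_j\leq\eta\one
\end{equation}
Compose $\psi_j$ with a fixed right inverse of $\rho$ to obtain $\varphi_j:\Seq\rightarrow\script{K}$ with $\rho\circ\varphi_j=\psi_j$. Since $\eta$ and $\rho$ are finite data, an algorithm can list the functions $\varphi_j$.\footnote{The set $\script{P}$ need not be computable from a description of $\Lambda$. Theorem \ref{thm:main} asserts that a rate table exists, not that an algorithm finds it.} Choose the systems $\script{E}_r$ by Corollary \ref{cor:family}, and use the action sets of Section \ref{section:channel}. Define
\begin{equation}\label{eq:rate-table}
X_k=\left\{\begin{array}{cl}\rho(\mbox{label of }A_{2,k})&\mbox{ if slot $k$ succeeds}\\0&\mbox{ else}\end{array}\right.
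\end{equation}
This is a nonnegative rational function of $(S_k,A_{1,k},A_{2,k})$.

By Corollary \ref{cor:family}a and Lemma \ref{lem:game}a, for each $j$ there is a window rule that surely succeeds and has $\expect{X_0}=x_j$. Lemma \ref{lem:window} shows that the capacity region contains $\Lambda$.

For the reverse inclusion, it suffices by Lemma \ref{lem:window} to show that every window rule has $\expect{X_0}\in\Lambda$. Fix a rule, and let $\delta$ be the probability that slot 0 fails. Let $\hat u$ be the first of the three sequences in $\beta$. Since $\beta$ is uniform, Corollary \ref{cor:family}b and Lemma \ref{lem:game}b give an index $j$ with
$$P[\kappa(\beta)\neq\varphi_j(\hat u)]\leq C_0|\GG|\delta$$
Let $E$ be the event that slot 0 succeeds and $\kappa(\beta)=\varphi_j(\hat u)$. Let $F$ be the event that it succeeds with any other label. Then
$$P[E]+P[F]+\delta=1,\qquad P[F]\leq P[E^c]\leq C\delta$$
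On $E$ we have $X_0=\psi_j(\hat u)$. By \eqref{eq:psi},
$$\expect{X_01_E}=P[E]x_j-\expect{(\psi_j(\hat u)-x_j)1_{E^c}}\leq P[E]x_j+C\delta\eta\one$$
On $F$ we have $X_0\leq y+\eta\one$ for some random $y\in\script{P}$. By convexity there is a $\overline{y}\in\Lambda$ with
$$\expect{X_01_F}\leq P[F]\overline{y}+C\delta\eta\one$$
Adding these inequalities gives
$$0\leq\expect{X_0}\leq P[E]x_j+P[F]\overline{y}+\delta(2C\eta\one)$$
By \eqref{eq:eta}, the right side is a convex combination of three points of $\Lambda$. Since $\Lambda$ is convex and down-closed, $\expect{X_0}\in\Lambda$.
\end{IEEEproof}

\subsection{Two computable cases}

Say the observations are \emph{nested} if $o_i$ is a function of $o_{i+1}$ for each $i<n$. This includes every system with one controller. A system \emph{with erasures} is obtained from a finite system by replacing each $Y_{i,k}$ with a special symbol with rational probability $p\in(0,1)$, independently of everything else. It is again finite when the erasure indicators are added to the state.

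\begin{prop}\label{prop:computable}
Suppose a finite system either (a) has nested observations, or (b) is a system with erasures. From the system and a rational $\epsilon>0$, an algorithm can compute an $L$ such that every point of $\Lambda$ is dominated by $y+\epsilon\one$ for some $y$ in the convex hull of $\Gamma_L$.
\end{prop}

Scale the rates to lie in $[0,1]$. By Lemma \ref{lem:window} and the minimax theorem, it suffices to compute one $L$ with the following property: For every probability vector $\theta\in\mathbb{R}^m$, every window rule can be replaced by one of length $L$ while decreasing $\expect{\theta^\top X_0}$ by at most $\epsilon$. The proofs below give a loss that is a known multiple of $\epsilon$, which is equivalent. Part (a) uses the classical linear algebra of equivalent hidden Markov models; see \cite{chen-kiefer} for a related approximation theorem.

\begin{IEEEproof} (Part (a) of Proposition \ref{prop:computable})
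Fix a controller and write $Y_k$ for its observations. We first compute an integer $N$ such that, for every $\ell\geq0$ and every $[0,1]$-valued function $\psi$ of $Z_{-\ell},\ldots,Z_0$, the martingale $M_j=\expect{\psi|Y_{-j},\ldots,Y_0}$ satisfies
\begin{equation}\label{eq:filter}
\expect{|M_k-M_{\ell+N}|}\leq\epsilon\quad\forall k\geq\ell+N
\end{equation}
Let $D$ be the number of states. For a word $w$ of $k$ observations, define $h_w\in\mathbb{R}^D$ by $h_w(z)=P[(Y_{-1},\ldots,Y_{-k})=w|Z_0=z]$. Let $U_k$ be the span of these vectors. Summing over the last letter shows $U_k\subseteq U_{k+1}$. The reversed chain is Markov, so $U_{k+1}$ is spanned by the images of $U_k$ under a fixed family of linear maps. Hence these spaces stop growing by step $D$, and $U_k\subseteq U_D$ for all $k$.

For $\mu\in\mathbb{R}^D$ define $\nu_k(\mu)=\sum_{|w|=k}|\mu^\top h_w|$, and let $\mu'$ be the orthogonal projection of $\mu$ onto $U_D$. The vector $\mu'$ is a computable rational linear function of $(\mu^\top h_w)_{|w|=D}$. So we can compute a constant $c$ with
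$$\nu_k(\mu)=\nu_k(\mu')\leq\sum_z|\mu'(z)|\leq c\,\nu_D(\mu)\quad\forall k,\mu$$
For $j\geq\ell$ take $\mu(z)=\expect{(\psi-M_j)1_{\{Z_{-j}=z\}}|Y_{-j},\ldots,Y_0}$. By the Markov property, $\nu_k(\mu)$ is the conditional expectation of $|M_{j+k}-M_j|$ given $Y_{-j},\ldots,Y_0$. Thus
$$\expect{|M_{j+k}-M_j|}\leq c\,\expect{|M_{j+D}-M_j|}\quad\forall k$$
Martingale increments are orthogonal, so for each $J\in\mathbb{N}$ some $j\in\{\ell,\ell+D,\ldots,\ell+(J-1)D\}$ has $\expect{|M_{j+D}-M_j|}\leq J^{-1/2}$. The triangle inequality gives \eqref{eq:filter} with $N=JD$ whenever $2cJ^{-1/2}\leq\epsilon$. Choose $J$ large enough for all controllers.

Now suppose controllers $1,\ldots,i$ maximize the mean of a payoff $\psi(Z_{-\ell},\ldots,Z_0,a_1,\ldots,a_i)\in[0,1]$. For each action tuple $a$, let $M^a$ be the conditional mean of the payoff given $Y_{i,-\ell-N},\ldots,Y_{i,0}$. Under any window rule, all $i$ actions are functions of finitely many observations of controller $i$. By \eqref{eq:filter}, the mean payoff is within $\alpha\epsilon$ of the mean of $M^a$ at the chosen actions, where $\alpha=\prod_{j=1}^n|\script{A}_j|$. Hence we lose at most $2\alpha\epsilon$ by requiring $a_i$ to maximize $M^a$ given $a_1,\ldots,a_{i-1}$, with ties broken in a fixed order. Controller $i$ can do this because it can compute the other actions. Substituting this response gives a payoff of the same form for $i-1$ controllers, with $\ell+N$ in place of $\ell$. Start with $\psi=\theta^\top f$ and $\ell=0$. After $n$ steps we obtain a rule of length $nN+1$ with loss at most $2n\alpha\epsilon$.
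\end{IEEEproof}

\begin{IEEEproof} (Part (b) of Proposition \ref{prop:computable})
Compute a $d\geq1$ such that, from every state, the $(d+1)$-step distribution of the underlying chain is within $\epsilon$ of stationarity in total variation. Divide the slots $-Jd,\ldots,-1$ into $J$ blocks of length $d$. Let $E_j$ be the event that all observations in block $j$ are erased. These events are independent and have probability $p^{nd}$. The average of the measures $P[\cdot|E_j]$ has density $(Jp^{nd})^{-1}\sum_j1_{E_j}$, which has mean 1 and variance at most $(Jp^{nd})^{-1}$. Choose $J$ so that this variance is at most $\epsilon^2$.

For any window rule there is then a $j$ with $\expect{\theta^\top X_0|E_j}\geq\expect{\theta^\top X_0}-\epsilon$. Given $E_j$, the payoff is a function of the states and erasures before the block and of those after it. Making these two collections independent changes the mean by at most $\epsilon$. Now freeze the earlier collection at its best value. This defines a window rule of length at most $Jd+1$ with loss at most $2\epsilon$.
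\end{IEEEproof}

\section{Counter-examples}

Theorem \ref{thm:main} shows, for example, that the quarter disc $\{x\in\mathbb{R}_+^2:x_1^2+x_2^2\leq1\}$ is the capacity region of a finite system. This section gives examples with a single link, where $\Lambda=[0,c]$ and $c$ is the \emph{maximum throughput}. Let $\script{H}\subseteq\mathbb{N}$ be the halting set, which is recursively enumerable and undecidable.

\subsection{Uncomputable throughput}

\begin{cor}\label{cor:scalar}
A number $c\geq0$ is the maximum throughput of a finite system if and only if it is lower semicomputable. Each such number occurs with the observations \eqref{eq:observations}.
\end{cor}

\begin{IEEEproof}
The interval $[0,c]$ is enumerable if and only if $c$ is lower semicomputable. Apply Theorem \ref{thm:main}.
\end{IEEEproof}

The number $c=\sum_{j\in\script{H}}4^{-j}$ is lower semicomputable. No algorithm approximates it to arbitrary accuracy, since that would decide $\script{H}$. For a system with an uncomputable maximum throughput, no computable function $L(j)$ can ensure that rules of length $L(j)$ come within $1/j$ of the maximum, because $\max\Gamma_{L(j)}$ is computable. The next corollary shows that binary actions suffice for these conclusions if the state space is enlarged.

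\begin{cor}\label{cor:binary}
For each lower semicomputable $c>0$ there is an integer $c_0$ and a finite system with two controllers, each with action set $\{0,1\}$, whose maximum throughput is $c_0+c$.
\end{cor}

\begin{IEEEproof}
Start with the system \eqref{eq:rate-table} for $\Lambda=[0,c]$, and identify $\Sigma$ with $\FF^d$. For a table $\tau$ that is valid at $V$, let $\overline{\rho}(V,\tau)$ be the average of $\rho(\mbox{label of }\tau(g))$ over $g\in\GG$. For other tables put $\overline{\rho}(V,\tau)=0$. Add two independent uniform components to each state: a table $\tau_k$ that is shown to controller 1, and an index $J_k\in\{1,\ldots,d\}$ that is shown to controller 2. For actions $a_1,a_2\in\{0,1\}$ define the rate
$$c_0+a_1|\Sigma|^{|\GG|}\,\overline{\rho}(V_k,\tau_k)\left(1-d|\GG|\,1_{\{a_2\neq\tau_k(G_k)_{J_k}\}}\right)$$
where the integer $c_0$ is large enough to make all rates nonnegative.

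Consider a window rule. The variables $\tau_k,J_k$ for $k<0$ are independent of everything else, so they can be frozen at their best values. The action of controller 2 is then bit $J_0$ of $\Pi(\beta)$ for some certificate $\Pi$, and every certificate can occur. Given $(\xi,v,H,\tau_0)$, the factor in parentheses has mean equal to 1 minus the number of bits in which $\tau_0$ differs from $\tau_\Pi$. So a best response is to choose $a_1=1$ exactly when $\tau_0=\tau_\Pi$, which requires only a finite window. There are $|\Sigma|^{|\GG|}$ tables, so the resulting mean rate is $c_0+\expect{\overline{\rho}(V_0,\tau_\Pi)}$.

This expectation is the mean rate of the original system under the rule in Lemma \ref{lem:game}a. The proof of Theorem \ref{thm:main} shows that its supremum over $\Pi$ is $c$. Lemma \ref{lem:window} completes the proof.
\end{IEEEproof}

\subsection{Full throughput versus almost none}

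\begin{prop}\label{prop:gap}
Fix $\epsilon\in(0,1)$. There is an $\ell\in\mathbb{N}$ such that the following holds for $\ell$ independent copies of the channel and observations \eqref{eq:observations}. An algorithm maps each $j\in\mathbb{N}$ to two finite action sets and a rate function with values in $\{0,1\}$ such that:

a) If $j\in\script{H}$, some window rule surely gives $X_0=1$.

b) If $j\notin\script{H}$, the maximum throughput is at most $\epsilon$.
\end{prop}

\begin{IEEEproof}
Apply Lemma \ref{lem:demeyer} once, to $D=\{(t^i,0,0):i\in\script{H}\}$. Given $j$, add unknowns and elementary equations that force $w_1=t^j$. Use this system with a single label. First consider one copy of the channel, with rate 1 when \eqref{eq:success} holds and rate 0 otherwise. The action sets and the rate function are computable from $j$.

If $j\in\script{H}$, there is a solution with $w_2=w_3=0$. Proposition \ref{prop:test}a and Lemma \ref{lem:game}a give a window rule that surely succeeds. If $j\notin\script{H}$, the label is never allowed. Proposition \ref{prop:test}b then forces $\delta(\Pi)\geq1/C_0$ for every certificate. By Lemma \ref{lem:game}b, every window rule succeeds with probability at most $1-\theta$, where $\theta=1/(C_0|\GG|)$ does not depend on $j$.

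Choose $\ell$ with $(1-\theta^2/16)^\ell\leq\epsilon$. On $\ell$ copies of the channel, let each controller choose one action for each copy, and give rate 1 exactly when all copies succeed. Part (a) is immediate. For (b), fix a window length $L$. One copy defines a projection game whose questions are the two observation windows, since under \eqref{eq:success} each table is compatible with at most one action of controller 2. Window rules of length $L$ for the $\ell$ copies are strategies for the $\ell$-fold repetition of this game. By Lemma \ref{lem:repetition} their mean rate is at most $\epsilon$. This holds for all $L$, so Lemma \ref{lem:window} gives (b).
\end{IEEEproof}

\section{Conclusion}

This paper characterizes the capacity regions of finite opportunistic scheduling systems with separate observations, common randomness, and no feedback. They are the nonempty, compact, convex, down-closed, enumerable subsets of the nonnegative orthant, and all of them occur for one fixed channel with two controllers. The observations implement a local test for polynomial equations, and the constant in that test does not depend on the equations. This makes it possible to realize a prescribed region exactly and to prove that throughput cannot be approximated by an algorithm. Nested observations and independent erasures each restore computability. It remains open how small the channel alphabet can be, and which regions occur when the rates must follow a particular interference model.

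\begin{thebibliography}{99}

\bibitem{neely-meas} M. J. Neely. Random variables with measurability constraints with application to opportunistic scheduling. arXiv:2207.02345, 2022.

\bibitem{neely-corr} M. J. Neely. Distributed stochastic optimization via correlated scheduling. arXiv:1304.7727, 2013.

\bibitem{tass} L. Tassiulas and A. Ephremides. Dynamic server allocation to parallel queues with randomly varying connectivity. \emph{IEEE Transactions on Information Theory}, 39, 1993.

\bibitem{sno} M. J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{ying} L. Ying and S. Shakkottai. On throughput optimality with delayed network-state information. \emph{IEEE Transactions on Information Theory}, 57, 2011.

\bibitem{reddy} A. A. Reddy, S. Banerjee, A. Gopalan, S. Shakkottai, and L. Ying. On distributed scheduling with heterogeneously delayed network-state information. \emph{Queueing Systems}, 72, 2012.

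\bibitem{tsitsiklis} J. N. Tsitsiklis and M. Athans. On the complexity of decentralized decision making and detection problems. \emph{IEEE Transactions on Automatic Control}, 30, 1985.

\bibitem{madani} O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence}, 147, 2003.

\bibitem{feige-shamir} U. Feige and A. Shamir. Multi-oracle interactive protocols with constant space verifiers. \emph{Journal of Computer and System Sciences}, 44, 1992.

\bibitem{elkouss} D. Elkouss and D. P\'erez-Garc\'ia. Memory effects can make the transmission capability of a communication channel uncomputable. \emph{Nature Communications}, 9, 2018. arXiv:1601.06101.

\bibitem{gaussian} The uncomputability of Gaussian network capacity. Preprint, arXiv:2612.51166.

\bibitem{tripakis} S. Tripakis. Undecidable problems of decentralized observation and control on regular languages. \emph{Information Processing Letters}, 90, 2004.

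\bibitem{yin} X. Yin. Decentralized decision-making for finite-state systems over finite alphabets is undecidable. arXiv:2606.18126, 2026.

\bibitem{hochman} M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. \emph{Annals of Mathematics}, 171, 2010.

\bibitem{mipstar} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP*=RE. arXiv:2001.04383, 2020.

\bibitem{gks} B. Ghazi, P. Kamath, and M. Sudan. Decidability of non-interactive simulation of joint distributions. \emph{Proc. FOCS}, 2016.

\bibitem{dmn} A. De, E. Mossel, and J. Neeman. Non interactive simulation of correlated distributions is decidable. \emph{Proc. SODA}, 2018.

\bibitem{blr} M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{Journal of Computer and System Sciences}, 47, 1993.

\bibitem{akklr} N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn, and D. Ron. Testing Reed-Muller codes. \emph{IEEE Transactions on Information Theory}, 51, 2005.

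\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45, 1998.

\bibitem{frs} L. Fortnow, J. Rompel, and M. Sipser. On the power of multi-prover interactive protocols. \emph{Theoretical Computer Science}, 134, 1994.

\bibitem{denef} J. Denef. The Diophantine problem for polynomial rings of positive characteristic. In \emph{Logic Colloquium '78}. North-Holland, 1979.

\bibitem{demeyer} J. Demeyer. Recursively enumerable sets of polynomials over a finite field are Diophantine. \emph{Inventiones Mathematicae}, 170(3):655--670, 2007.

\bibitem{kaijser} T. Kaijser. A limit theorem for partially observed Markov chains. \emph{Annals of Probability}, 3, 1975.

\bibitem{rao} A. Rao. Parallel repetition in projection games and a concentration bound. \emph{SIAM Journal on Computing}, 40, 2011.

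\bibitem{dinur} I. Dinur and D. Steurer. Analytical approach to parallel repetition. \emph{Proc. STOC}, 2014. arXiv:1305.1979.

\bibitem{chen-kiefer} T. Chen and S. Kiefer. On the total variation distance of labelled Markov chains. \emph{Proc. CSL-LICS}, 2014.

\end{thebibliography}
\end{document}
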